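# How Much Must Each Worker Transmit? Optimal Censoring for Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censoring lets a battery-driven worker stay silent while its gradient changes little, but the limits of this saving have been unknown. We determine, up to a logarithmic factor, which per-worker communication budgets suffice to find an $\varepsilon$-stationary point of a sum of smooth nonconvex functions in a server-worker architecture. Suppose worker $m$ holds an $L_m$-smooth function on $\mathbb R^d$ and may send $dS_m$ bits, and the initial optimality gap is at most $\Delta$. Call $\xi_m=L_m\Delta/(\varepsilon^2S_m)$ its load. The loads that deterministic protocols can sustain form an $\ell_1$ ball, and those that randomized protocols can sustain form an $\ell_2$ ball. The logarithmic factor disappears when the budgets have a bounded number of magnitudes. The converses allow arbitrary local computation, arbitrary coding, signaling by silence and free broadcast, and they hold in polylogarithmic dimension. A quantized censored heavy ball method with worker-specific thresholds attains the deterministic region. For $M$ equally smooth workers, no deterministic protocol beats quantized gradient descent by more than a constant factor, whereas randomization saves a factor of order $\sqrt M$.

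## I. Introduction

Many learning tasks over wireless and sensor networks take the form

$$\min_{\theta\in\mathbb R^d} f(\theta),\qquad f(\theta)=\sum_{m=1}^M f_m(\theta),\tag{1}$$

where only worker $m$ knows $f_m$ and a server coordinates the computation. Uplink transmissions are costly, and each worker pays for them from its own battery.

Chen, Blum and Sadler [1] proposed the censoring-based heavy ball (CHB) method for (1). They proved its convergence and showed that a sufficiently smooth worker skips at least half of its transmissions. They left open how to choose the censoring threshold optimally, and they suggested adding quantization. Both points lead to a more basic question: *given a budget for each worker, can any algorithm solve the problem within those budgets?* We answer this question for smooth nonconvex objectives.

### A. Prior Art

CHB builds on lazy aggregation [2], which has been combined with quantization [3] and analyzed together with error feedback [4], [5]. For deterministic schemes of this kind, the worst-case guarantees with equally smooth workers are no better in order than those of gradient descent. Randomized variance reduction can save a factor of order $\sqrt M$ [6], [7].

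Most lower bounds restrict the algorithm. The $\varepsilon^{-2}$ iteration count is optimal for black-box methods [8], even in fixed dimension [9], [10]. Finite-sum oracle bounds appear in [6], [11], and [11] separates deterministic from randomized oracle algorithms for convex sums. These results do not cover workers that know their entire functions. Multi-round distributed bounds assume a span condition [12], or zero-respecting updates and a worst-case compressor [13].

Unrestricted bit lower bounds are known for convex problems [14]–[16], global nonconvex minimization [15], and local search and potential games [17], [18]. They do not give the rate at which a worker must transmit in order to reach a stationary point of (1).

Our proofs use several earlier ideas. These are the embedding of a hidden line in a continuous landscape [18], [19], reversible pebbling [20], pointer chasing [21], sparse set disjointness [22], and hybrid arguments in the style of lifting theorems [23].

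**Our contributions.** We characterize the feasible budget vectors for every smoothness profile in which no worker dominates. The main results are the converses, which make no structural assumption on the algorithm. They show that each worker individually must send $\Omega(dL_m\Delta/\varepsilon^2)$ bits, and that the loads of different workers add up under deterministic protocols. Consequently, censoring thresholds proportional to $\sqrt{L_m}$ minimize the total budget among all deterministic protocols, up to a factor $O(\log^2M)$. The matching algorithms adapt ideas from [1]–[3], [6], [7].

**Notation.** The norm $\|\cdot\|$ is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $L=\sum_mL_m$ and $K=L\Delta/\varepsilon^2$.

## II. Protocols and a Budget-Aware CHB Method

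**Definition 1.** A *deterministic protocol* is a finite binary tree. Each internal node belongs to one worker, which selects a child as a measurable function of its own $f_m$. The two edges have prices $p_0,p_1\in[0,d]$ with

$$2^{-p_0}+2^{-p_1}\le1,\tag{2}$$

and the worker pays for the edge it selects. Each leaf carries an output $\theta$. A *randomized protocol* is a distribution over such trees. As in the initialization of [1], the gradients $\nabla f_m(0)$ are known in advance, so the tree may depend on them.

The current node is common knowledge, so broadcast is free. An ordinary bit has prices $(1,1)$. In a method with $R$ iterations, a censoring decision can be priced at $\log_2(R+1)$ for speaking and $\log_2(1+1/R)$ for silence. All of a worker's silences together then cost less than two bits.

**Definition 2.** A budget vector $(S_1,\dots,S_M)$ is *deterministically feasible* if some deterministic protocol charges each worker $m$ at most $dS_m$ on every path and returns $\theta$ with $\|\nabla f(\theta)\|\le\varepsilon$ on every input satisfying Assumption 1 below. It is *randomly feasible* if a randomized protocol obeys the same budgets and succeeds with probability at least $2/3$ on each such input. The *load* of worker $m$ is

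$$\xi_m=\frac{L_m\Delta}{\varepsilon^2S_m}.$$

Algorithm 1 differs from [1] in two respects. Its thresholds are absolute and proportional to the loads, and its messages are quantized.

**Algorithm 1 (budget-aware CHB).** Set $\alpha=1/(4L)$, $\beta\in[0,1/2]$, $\tau_m=360\varepsilon\xi_m$, $\theta^0=\theta^{-1}=0$ and $g_m=\nabla f_m(0)$. For $k=0,1,\dots$:

1. Worker $m$ computes $\delta_m=\nabla f_m(\theta^k)-g_m$. It stays silent if $\|\delta_m\|\le\tau_m$.
2. Otherwise it sends the point of $(\tau_m/\sqrt d)\mathbb Z^d$ nearest to $\delta_m$, which is added to $g_m$.
3. The server forms $\nabla^k=\sum_mg_m$. If $\|\nabla^k\|\le\varepsilon/2$, it outputs $\theta^k$.
4. Otherwise it sets $\theta^{k+1}=\theta^k-\alpha\nabla^k+\beta(\theta^k-\theta^{k-1})$.

## III. Convergence and Communication Analysis

**Assumption 1.** Each $f_m$ is $L_m$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** We have $K\ge1$, $S_m\ge1$ and $0<L_m\le0.9L$ for all $m$. Moreover, $d\ge C_0\log^2(K+\sum_mS_m)$ for a sufficiently large universal $C_0$.

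Let $\Lambda$ be the number of intervals $(2^{j-1},2^j]$ that contain one of the numbers $\min\{S_m,K\}$. Then $\Lambda\le2+\log_2K$, and $\Lambda=1$ for equal budgets.

**Theorem 1 (deterministic).** *Under Assumptions 1 and 2:*

*(a) If $\sum_m\xi_m\le c$, then Algorithm 1 succeeds within the budgets in $O(K)$ iterations.*

*(b) Every deterministically feasible budget vector satisfies*

$$\sum_{m:\,S_m\le s}L_m\le\frac{Cs\varepsilon^2}{\Delta}\quad\text{for all }s\ge1.\tag{3}$$

*In particular, $\sum_m\xi_m\le C\Lambda$.*

**Theorem 2 (randomized).** *Under Assumptions 1 and 2:*

*(a) If $\sum_m\xi_m^2\le c$ and all $S_m\ge16\ln(10M)$, then the budgets are randomly feasible with $O(K)$ iterations.*

*(b) Every randomly feasible budget vector satisfies*

$$\Big(\sum_{m:\,S_m\le s}L_m^2\Big)^{1/2}\le\frac{Cs\varepsilon^2}{\Delta}\quad\text{for all }s\ge1.\tag{4}$$

*In particular, $\sum_m\xi_m^2\le C\Lambda$, and $S_m\ge cL_m\Delta/\varepsilon^2$ for every $m$.*

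*Proof.* See Appendix E for the converses and Appendix F for achievability.

**Corollary 1 (optimal thresholds).** *Let $L_1\ge\dots\ge L_M$ and $\Gamma=(\sum_m\sqrt{L_m})^2$. Under the same assumptions, deterministic feasibility requires*

$$\sum_mS_m\ \ge\ \frac{c\Delta}{\varepsilon^2}\max_j j^2L_j\ \ge\ \frac{c\,\Gamma\Delta}{\varepsilon^2(1+\ln M)^2}.\tag{5}$$

*Algorithm 1 with $\tau_m=\varepsilon\sqrt{L_m/\Gamma}/16$ needs only $\sum_mS_m\le M+C\Gamma\Delta/\varepsilon^2$.*

*Proof.* At least half of the first $j$ workers have $S_m\le s:=2\sum_iS_i/j$. Thus (3) gives the first inequality. The second follows from $\sum_j\sqrt{L_j}\le(1+\ln M)\max_jj\sqrt{L_j}$. The upper bound follows from (13) in Appendix F. ∎

The converses reduce from a problem in which the parties must follow a hidden chain of names.

**The chain problem.** Fix integers $h,n,T$ with $T\ge\max\{2h,n,2^{16}\}$ and $n\ge60\log_2T$. Put

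$$N=T^{20},\qquad N'=2^{40n},\qquad\rho=2^{-52},\qquad\mathcal U=[-n^{-1/2},n^{-1/2}]^n.$$

A *name* is an element $w=(w^1,w^2,w^3)$ of $G=\mathbb Z_N^3$. There are at most $T$ parties: Alice, Bob, Carol, and *members* $m$ with weights $\mu_m>0$. For each layer $i=0,\dots,h$ they hold the following tables.

- Alice and Bob have cells $\mathsf A[i,z],\mathsf B[i,z]\in\mathbb Z_N^2\times G^{i+1}$ for $z\in\mathbb Z_N$. The last $i+1$ entries are *pads*, numbered $0,\dots,i$.
- Member $m$ has cells $\mathsf U_m[i,z]\in\mathcal U$. We write $a(i,z)=\sum_m\mu_m\mathsf U_m[i,z]$.
- For $i\ge1$, Carol has a list of $N'$ cells $\mathsf C[i,I]\in\mathbb R^n\times G$, each a point with a label.

Alice *accepts* $w$ at layer $i$ if $\mathsf A[i,w^1]$ starts with $(w^2,w^3)$. Bob accepts it if $\mathsf B[i,w^2]$ starts with $(w^1,w^3)$. An input is *valid*, with chain $w_0=0,w_1,\dots,w_h$, if:

- **(V1)** $w_i$ is the only name that both accept at layer $i$.
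- **(V2)** For $j\le i$, pad $j$ of $\mathsf B[i,w_i^2]$ minus pad $j$ of $\mathsf A[i,w_i^1]$ equals $w_j$.
- **(V3)** $\|a(i,z)\|\le1$ for all $i,z$.
- **(V4)** For $i\ge1$, list $i$ contains $(a(i-1,w_{i-1}^1),w_i)$, and its other points are farther than $4\rho$ from this point.

The task is to output $w_h$. Moving forward along the chain requires a weighted sum of the members' vectors, while Alice and Bob can move backward.

**Lemma 1.** *There are universal constants $b\ge2^{16}$ and $\gamma>0$ with the following property. Let $h=b^J$ with $J\ge1$, let $p=\lceil3\log_2N\rceil$, and let $d\ge1+n+(b+2)(J+1)p$. Each party can construct from its own table a $C$-smooth function on $\mathbb R^d$ whose gradient at $0$ does not depend on the table. On valid inputs,*

$$F=F_A+F_B+F_C+\sum_m\mu_mF_m$$

*satisfies $F(0)-\inf F\le Ch$, and a fixed rule recovers $w_h$ from any point with $\|\nabla F\|\le\gamma$.*

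Let $q\in\{1,2\}$ and $\sum_m\mu_m^q=1$. Call a deterministic chain protocol *cheap* if its edge prices are at most $2n$ and, on every path, the total price is at most $T$ and

$$\sum_m\mu_m^q\cdot(\text{price paid by member }m)\le hn.$$

**Lemma 2.** *Let $q=2$. Let Bob and Carol be one party, and allow Alice to coincide with a member. There is a distribution on inputs and chains such that the input is valid with that chain with probability at least $0.9$, while every cheap protocol outputs $w_h$ with probability at most $0.1$.*

**Lemma 3.** *Let $q=1$ and let all parties be distinct. Every cheap protocol errs on some valid input.*

These lemmas are proved in Appendices B, C and D.

## IV. Illustrative Examples

The following examples evaluate the bounds analytically. Take $\varepsilon$ small enough that additive terms are negligible.

**Equal smoothness.** If $L_m=L/M$, Corollary 1 shows that the optimal deterministic total budget is $\Theta(MdK)$ bits. This is the cost of sending $O(d)$ bits from every worker at every iteration. No combination of deterministic censoring, Top-$k$ sparsification, error feedback and local training improves this order in the worst case. Theorem 2(a) achieves $O(\sqrt M\,dK)$, so randomness is necessary for the saving.

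**Unequal smoothness.** If $L_m=m^{-a}$ for a fixed $1<a<2$, transmitting at every iteration costs $\Theta(Md\Delta/\varepsilon^2)$ bits. Here both $\Gamma$ and $\max_jj^2L_j$ are $\Theta(M^{2-a})$. Censoring therefore saves a factor $\Theta(M^{a-1})$, and no deterministic protocol saves more.

## V. Conclusion

For smooth nonconvex federated learning, the feasibility of per-worker budgets is governed by the $\ell_1$ norm of the loads without randomness and by their $\ell_2$ norm with it. Censored heavy ball descent attains the deterministic region once its thresholds are matched to the loads. The factor $\Lambda$ between the necessary and sufficient conditions remains open when budgets span many scales. Our hard instances are nonconvex, so the converses make no claim about convex objectives.

## Appendix A: Three Useful Facts

**Fact 1.** Let an event have probability $Z>0$ in a product space that includes $r$ identically distributed cells. Let $Z(I,V)$ be its probability when cell $I$ is overwritten with $V$. If $I$ is uniform and $V$ independently has the cell distribution, then

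$$\mathbb E\,|Z(I,V)/Z-1|\le\sqrt{2\ln(1/Z)/r}.$$

*Proof.* The function $Z(I,\cdot)/Z$ is the density of cell $I$ given the event. The relative entropies of these marginals sum to at most $\ln(1/Z)$. Apply the inequalities of Pinsker and Jensen. ∎

We use this with $Z\ge2^{-2T-1}$, in which case the bound is at most $2\sqrt{T/r}$.

**Fact 2** ([24]; see also [25, eq. (67)]). If independent vectors in $\mathbb R^n$ have bounded densities $p_m$ and their sum has density $p$, then

$$\|p\|_\infty^{-2/n}\ge e^{-1}\sum_m\|p_m\|_\infty^{-2/n}.$$

**Fact 3** (Brunn–Minkowski [26]). For compact $X_m\subset\mathbb R^n$ and positive $\mu_m$ summing to one,

$$\operatorname{vol}\Big(\sum_m\mu_mX_m\Big)\ge\prod_m\operatorname{vol}(X_m)^{\mu_m}.$$

We also use that the unit ball in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$.

## Appendix B: Proof of Lemma 1

The function has a clock coordinate $t$ and registers that store names. Correct registers let the clock run forward, and an incorrect register pushes it backward. We show that these forces cannot balance at a stationary point before the chain ends.

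### 1) Guards and links

By volume packing, choose codewords $c(w)$, $w\in G$, in the unit ball of $\mathbb R^p$ at pairwise distances at least $1/2$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Given keys $z$ at pairwise distances above $4\rho$ and values $v_z$ of norm at most one, their *lookup* is

$$x\mapsto\sum_z\chi(\|x-z\|/\rho)\,v_z.$$

It has norm at most one and universally bounded first and second derivatives.

The *guard* of layer $i$ is $\Phi=\Phi^A+\Phi^B$, where

$$\Phi^A(x)=1-\sum_{w\text{ accepted by Alice}}\big(1-\|x-c(w)\|^2/\rho^2\big)_+^2$$

and $\Phi^B$ is defined likewise for Bob. Put $e=x-c(w_i)$, and call $x$ *correct* if $\|e\|^2\le\rho^2/2$. On valid inputs $0\le\Phi\le\min\{2,C\|e\|^2\}$. By (V1) and direct differentiation,

$$\langle\nabla\Phi,e\rangle\ge\|e\|^2\ \text{ if }x\text{ is correct},\qquad\Phi\ge1\ \text{ otherwise}.\tag{6}$$

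A *link* from layer $i$ to layer $j\le i+1$ has a source $x$, a scratch variable $y$ and a target $x'$:

$$D=C_1\|y-A(x)\|^2+\|x'-B(x,y)\|^2.$$

For a *backward* link ($j\le i$), take $y\in\mathbb R^p$. The lookup $A$ maps $c(w)$ to the codeword of pad $j$ of $\mathsf A[i,w^1]$. The map $B$ uses a product of two cutoffs. It sends $(c(w),c(\pi))$ to $c(\pi'-\pi)$, where $\pi'$ is pad $j$ of $\mathsf B[i,w^2]$. Put $\tilde D=D$.

For a *forward* link ($j=i+1$), take $y\in\mathbb R^n$. Let $A=\sum_m\mu_mA_m$, where the lookup $A_m$ maps $c(w)$ to $\mathsf U_m[i,w^1]$. The lookup $B(y)$ maps each point of list $j$ that has no other point within $4\rho$ to the codeword of its label. Put $\tilde D=D-C_1\|A(x)\|^2$. This is affine in $A$, so it splits among the parties as the lemma requires.

Suppose the input is valid and $x$ is correct. Then the link is locally independent of $x$, and $A(x)=a$ with $\|a\|\le1$. By (V2) or (V4), $B(x,y)=c(w_j)$ whenever $\|y-a\|\le\rho$. Outside that ball, the $y$-gradient of the second term of $D$ is bounded for $\|x'\|\le3$. Hence, for large $C_1$ and $e=x'-c(w_j)$,

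$$\begin{aligned}\langle\nabla_yD,y-a\rangle&\ge\|y-a\|^2,\\ \langle\nabla_{x'}D,e\rangle&\ge2\|e\|^2-C\|y-a\|\|e\|,\\ D&\le C(\|y-a\|^2+\|e\|^2).\end{aligned}\tag{7}$$

From now on, each argument of a link first passes through a fixed smooth radial map. This map is the identity on the ball of radius $3$ and has bounded values and bounded first and second derivatives. Choose $C_2\ge\max\{2,C_1\}$ so that $D\le C_2$ and $\|\nabla\Phi\|\le C_2\rho/2$ on valid inputs. An incorrect register then satisfies $|\langle\nabla\Phi,e\rangle|\le C_2\|e\|^2$.

### 2) The schedule

A *pebble* $(i,j)$ stores the name of layer $i$ at level $j$. A *move* places or removes a target pebble using a source pebble that is present.

The procedure Advance$(i,0)$ places $(i+1,0)$ from $(i,0)$. For $j\ge1$, Advance$(i,j)$ does the following.

1. Place $(i,j-1)$ from $(i,j)$.
2. Run Advance$(i+rb^{j-1},j-1)$ for $r=0,\dots,b-1$.
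3. Place $(i+b^j,j)$ from $(i+b^j,j-1)$.
4. Remove the $b+1$ pebbles of level $j-1$, using $(i+b^j,j)$ as the source.

We run Advance$(0,J)$. Every move corresponds to a forward or backward link. A pebble placed a second time counts as a new pebble. Each pebble is the source of at most one placement and $b+1$ removals.

The *level of a move* is the lower level of its two pebbles. Each level has $b+1$ pebble registers and one scratch register in $\mathbb R^p$. Forward moves use one further scratch register in $\mathbb R^n$, of level $0$. A pebble keeps its register from the start of its placement to the end of its removal. The initial pebble $(0,J)$ is the constant $c(w_0)$ and has no register or guard.

Put $s_j=b^{5j/8}$. A register $x_R$ of level $j$ has scale $s_R=s_j$, and the optimization variable is $\theta=(t,(s_Rx_R)_R)$. This fits in dimension $d$.

Moves occupy consecutive stretches of the $t$-axis, starting at $0$. A move of level $j$ consists of three intervals, of lengths $C_3s_j^{3/2}$, $s_j$ and $C_3s_j^{3/2}$, where $C_3=144C_1C_2$. Advance$(\cdot,j)$ contains at most $3b^{j-j'}$ moves of level $j'$. For $b\ge2^{16}$, its duration is therefore at most

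$$9C_3b^j\sum_{j'\ge0}b^{-j'/16}\le18C_3b^j.\tag{8}$$

The schedule thus ends at a time $t_*\le Ch$.

### 3) The function

For each move, let $\sigma_1,\sigma_2,\sigma_3$ rise from $0$ to $1$ on its three respective intervals. Each follows $3u^2-2u^3$ in normalized time and is constant elsewhere. Put $\lambda=\sigma_1-\sigma_3$. For a move of scale $s$,

$$|\lambda'|\le6\sqrt\lambda/(C_3s^{3/2}).\tag{9}$$

The *energy* of the move is $E=6C_2s^2$ for a placement and $E=HC_2s^2$ for a removal, with $H$ chosen below.

For a pebble $Q$, let $t_Q$ be the start of the middle interval of its placement. Define

$$V_Q=3s^2+3(t-t_Q)+C_2E\sigma_3+\sum_{\text{moves with source }Q}C_2E(\sigma_2+\sigma_3),$$

where $s,E,\sigma_3$ outside the sum belong to the placement of $Q$. Its guard weight is

$$W_Q=\sigma_2^{\rm placement}\,(1-\sigma_2^{\rm removal})\,V_Q.$$

The last pebble $(h,J)$ is never removed. In its term $3(t-t_Q)$, replace $t$ by a smooth nondecreasing function that equals $t$ up to $t_*+1$ and is constant after $t_*+2$.

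By (8), a pebble of level $j$ satisfies, throughout its life,

$$V_Q\le(3+18C_2^2)s_j^2+54C_3b^{j+1}+2(b+1)C_2^2Hb^{-5/4}s_j^2.$$

Choose the integer $b$ so that $2(b+1)C_2^2\le b^{5/4}/2$. Since $b^j\le s_j^2$, a large universal $H$ then gives $V_Q\le Hs_j^2$. In the middle interval of a placement we have $V_Q\le6s^2$. Hence

$$V_Q\le E/C_2\quad\text{in the middle interval of any move with target }Q.\tag{10}$$

Now set

$$F=-t+(t-t_*)_+^2+\sum_QW_Q\Phi_Q+\sum_{\rm moves}E\lambda\tilde D+C_4\sum_Rs_R^2(\|x_R\|-2)_+^2,$$

where each guard and link is evaluated at its registers. Terms that depend on no table are assigned to Alice.

Each weight $W_Q$ or $E\lambda$ of scale $s$ is $O(s^2)$, with first derivative $O(s)$ and second derivative $O(1)$. Adjacent scales differ by a constant factor. During a move only one link is active, and each pebble present other than its source and target has $W'=3$. These other pebbles contribute uniformly bounded diagonal Hessian blocks and mixed derivatives $O(1/s_j)$, which are summable over the registers. Thus every party's function is $C$-smooth, whether or not the input is valid.

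At the origin only the term $-t$ has a nonzero gradient. On valid inputs, $F(0)=0$ and $F\ge-t_*-C$.

### 4) Stationary points

Suppose the input is valid and $\|\nabla F\|\le\gamma<1$. Then $\|\nabla_{x_R}F\|\le\gamma s_R$ for every register. The guards and links contribute at most $Cs_R^2$ to this gradient, so a large $C_4$ forces $\|x_R\|<3$. The gradient of the last term of $F$ has nonnegative inner product with $x_R-z$ whenever $\|z\|\le1$. We may therefore drop it from the inequalities below.

For $t\le0$ we have $\partial_tF=-1$, a contradiction. Suppose $0<t<t_*$, and let the current move have source $P$, target $Q$ and scale $s$. Then

$$\partial_tF=-1+\sum_{\text{other pebbles present}}3\Phi+\Xi+\Xi_0,\tag{11}$$

where

$$\Xi=W_P'\Phi_P+W_Q'\Phi_Q+E\lambda'D.$$

The term $\Xi_0=E\lambda'(\tilde D-D)$ occurs only in forward moves, where $s=1$. By (9), $|\Xi_0|\le1/4$.

An incorrect pebble in the sum contributes at least $3$. A correct one of level $j$ has $W\ge cs_j^2$, so (6) and stationarity give $\|e\|\le C\gamma/s_j$. The correct ones therefore contribute at most $C\gamma^2$ in total.

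We claim that $\Xi\ge3$ or $|\Xi|\le C\sqrt\gamma$.

*Case 1: $P$ is incorrect.* Then $W_P'\Phi_P\ge3+C_2E(\sigma_2'+\sigma_3')$. Also $E\lambda'D\ge-C_2E\sigma_3'$, and (10) gives $W_Q'\Phi_Q\ge-2E\sigma_2'/C_2$. Thus $\Xi\ge3$.

*Case 2: $Q$ is incorrect, and $t$ lies in the last interval of a placement or the first interval of a removal.* Then $W_Q'=3+C_2E\sigma_3'$ and $W_P'\ge0$. Again $\Xi\ge3$.

*Case 3: all remaining situations.* Now $P$ is correct. Either $Q$ is correct or, by (10) and the definition of $W_Q$, we have $W_Q\le E\lambda/C_2$.

The link exerts no force on $P$. As for the other correct pebbles, $\|e_P\|\le C\gamma/s$, so $|W_P'|\Phi_P\le C\gamma^2$.

Stationarity in the scratch register and (7) give $E\lambda\|y-a\|\le\gamma s$. Stationarity in the target register then gives

$$2E\lambda\|e_Q\|^2+W_Q\langle\nabla\Phi_Q,e_Q\rangle\le C\gamma s\|e_Q\|.$$

If $Q$ is correct, apply (6). Otherwise the second term is at least $-E\lambda\|e_Q\|^2$, and $W_Q\le E\lambda$. In both cases,

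$$(E\lambda+W_Q)\|e_Q\|\le C\gamma s.$$

Whenever $W_Q'\ne0$, either $\lambda=1$ or $W_Q\ge cs^2$. Hence $|W_Q'|\Phi_Q\le C\gamma^2$.

Finally, for $\lambda>0$, (7) and $D\le C_2$ yield

$$D\le C\min\{1,(\gamma/(\lambda s))^2\}\le C\sqrt{\gamma/(\lambda s)}.$$

By (9), $|E\lambda'D|\le C\sqrt\gamma$. This also holds when $\lambda=0$, since then $\lambda'=0$. The claim follows.

By (11), either $\partial_tF\le-3/4+C\sqrt\gamma$ or $\partial_tF\ge7/4-C\sqrt\gamma$. Both are impossible for a small universal $\gamma$.

Hence $t\ge t_*$. If $t\ge t_*+1$, then $\partial_tF\ge1$. If $t<t_*+1$ and the last pebble is incorrect, then $\partial_tF\ge2$. So the last pebble is correct, and its nearest codeword is $c(w_h)$. ∎

## Appendix C: Proof of Lemma 2

Draw all cells independently and uniformly, with Carol's points uniform in the unit ball. Independently draw uniform *secrets*

$$\omega_i=\big(w_i,(\pi_{ij})_{j\le i},(u_{im})_m,I_i\big),$$

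except that $w_0=0$. Here $\pi_{ij}\in G$, $u_{im}\in\mathcal U$, and $I_i$ is a list index. To *plant layer $i$*, overwrite

$$\begin{aligned}\mathsf A[i,w_i^1]&=(w_i^2,w_i^3,(\pi_{ij})_j),&\mathsf U_m[i,w_i^1]&=u_{im},\\ \mathsf B[i,w_i^2]&=(w_i^1,w_i^3,(\pi_{ij}+w_j)_j),&\mathsf C[i,I_i]&=(a_{i-1},w_i).\end{aligned}$$

Here $a_{i-1}=\sum_m\mu_mu_{i-1,m}$, and the last assignment is omitted for $i=0$. Under $\mathbb P_i$, all secrets are drawn but only layers $0,\dots,i$ are planted. The hard distribution is $\mathbb P_h$.

*Validity.* Condition (V2) holds by construction. A false name is accepted by both Alice and Bob with probability at most $N^{-4}$, so (V1) fails with probability at most $(h+1)/N$. The coordinates of $a(i,z)$ are independent and sub-Gaussian with variance proxy $1/(3n)$. Hence $\mathbb E e^{n\|a(i,z)\|^2}\le3^{n/2}$, and $\|a(i,z)\|>1$ has probability at most $e^{-0.4n}$. Condition (V4) fails with probability at most $hN'(4\rho)^n=h2^{-10n}$. Since $N^3\le2^n$, a union bound gives validity with probability at least $0.9$.

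*Phases.* Let $v_0$ be the root. For $i\ge1$, let $v_i$ be the first node on the execution path at which the weighted price exceeds $in$, or the leaf if there is none. Then $v_h$ is the leaf. If member $m$ pays $\nu_m$ between $v_{i-1}$ and $v_i$, then

$$\sum_m\mu_m^q\nu_m\le3n.\tag{12}$$

By (2), each $v_i$ has at most $2^T$ possible values.

Given the secrets, let $Z_P(v,i)$ be the probability under $\mathbb P_i$ that party $P$'s decisions agree with the path to $v$. The probability of reaching $v$ is $\prod_PZ_P(v,i)$. Put $\eta=T^{-4}$, and let $\mathcal G_i$ be the event that

$$|Z_P(v_i,i)-Z_P(v_i,i-1)|\le\eta Z_P(v_i,i-1)\quad\text{for every }P.$$

With $Z_P(v_0,-1)=1$, the event $\mathcal G_0$ always holds. We show in three steps that

$$\mathbb P_{i-1}(\mathcal G_{i-1}\setminus\mathcal G_i)\le2T\eta.$$

*Step 1: cells other than Carol's.* Except with probability $2^{-T}$, we have $\prod_PZ_P(v_i,i-1)\ge2^{-2T}$. Under $\mathbb P_{i-1}$, the secret $\omega_i$ is independent of $v_i$ and of the earlier secrets.

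Leaving Carol's list aside, each party has one uniformly chosen cell overwritten by an independent uniform value. If Alice is a member, regard her two cells with the same index as one cell. By Fact 1, this changes $Z_P$ by a factor outside $1\pm\eta/3$ with probability at most $6\sqrt{T/N}/\eta\le\eta$ for each party.

*Step 2: the sum remains spread out.* Condition on all secrets except $u=(u_{i-1,m})_m$ and $I_i$. For $v$ at or below $v_{i-1}$, let $\zeta_P(v)$ be $Z_P(v,i-1)$ times the indicator of $P$'s condition in $\mathcal G_{i-1}$. For member $m$, it depends on $u$ only through $u_{i-1,m}$. For the other parties it does not depend on $u$. Let $\bar\zeta_P$ be its average over $u$. By definition,

$$\zeta_P(v)\le(1+\eta)Z_P(v_{i-1},i-2).$$

Given $v_i$ and $\mathcal G_{i-1}$, the vectors $u_{i-1,m}$ are independent, with densities $\zeta_m(v_i)/\bar\zeta_m(v_i)$ relative to the uniform law.

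Fix $m$. Apply (2) at the nodes of $m$ and additivity at all other nodes. This gives

$$\sum_{v_i\text{ below }v_{i-1}}2^{-\nu_m}\prod_{P\ne m}\bar\zeta_P(v_i)\le\prod_{P\ne m}\bar\zeta_P(v_{i-1}).$$

Therefore the probability that $\mathcal G_{i-1}$ holds and $\bar\zeta_m(v_i)<2^{-n-\nu_m}Z_m(v_{i-1},i-2)$ is at most

$$2^{-n}(1+\eta)^T\sum_{v_{i-1}}\prod_PZ_P(v_{i-1},i-2)\le2^{1-n}.$$

Outside these exceptions, $u_{i-1,m}$ has conditional Lebesgue density at most $2^{1+\nu_m}n^{n/2}$. By Fact 2, Jensen's inequality and (12), the density $p$ of $a_{i-1}$ satisfies

$$\|p\|_\infty^{-2/n}\ge\frac1{en}\sum_m\mu_m^2\,2^{-2(1+\nu_m)/n}\ge\frac1{256en}.$$

Thus $p$ is at most $2^{7n}$ times the uniform density on the unit ball.

*Step 3: Carol's cell.* Outside the exceptions of Step 1, Bob's probability after overwriting $\mathsf B[i,w_i^2]$ is at least $2^{-2T-1}$. Call a triple $(I,a,w)$ bad if further setting $\mathsf C[i,I]=(a,w)$ changes this probability by a factor outside $1\pm\eta/3$.

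By Fact 1, the bad triples have uniform measure at most $6\sqrt{T/N'}/\eta$. Given $v_i$, this set depends on neither $u$ nor $I_i$. Fixing the label costs a factor $N^3$, and Step 2 costs a factor $2^{7n}$. Outside the earlier exceptions, the planted triple is therefore bad, or has $\|a_{i-1}\|>1$, with probability at most

$$6N^32^{7n}\sqrt{T/N'}/\eta+e^{-0.4n}\le\eta.$$

The exceptions in the three steps total at most $2T\eta$, as claimed.

On $\mathcal G_i$, the likelihood ratio of $(\omega,v_i)$ under $\mathbb P_i$ and $\mathbb P_{i-1}$ lies between $1-T\eta$ and $2$. Hence

$$\mathbb P_i(\mathcal G_i)\ge\mathbb P_{i-1}(\mathcal G_{i-1})-3T\eta.$$

Under $\mathbb P_{h-1}$ the output is independent of $w_h$. It follows that

$$\mathbb P_h(\text{output}=w_h)\le3hT\eta+2N^{-3}<0.1.\qquad∎$$

## Appendix D: Proof of Lemma 3

Give Alice and Bob the planted random tables of Appendix C, and define $v_i$ and $\eta$ as there, now with $q=1$. An adversary answers for Carol and the members. It learns $w_i$ only when phase $i$ ends at $v_i$.

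For each of its parties, the adversary fixes some cells and keeps a set of inputs consistent with all answers so far. Let $Z_P$ be the uniform measure of this set over the unfixed cells. At a node of $P$, it chooses a child that retains at least a fraction $2^{-\text{price}}$ of the set. Such a child exists by (2). The operations below lose at most a factor $4$ per phase, so $Z_P\ge2^{-T-2h}\ge2^{-2T}$ throughout.

The adversary maintains the following invariant. At the start of phase $i$, each cell $\mathsf U_m[i-1,w_{i-1}^1]$ is unfixed and has conditional density at most $4$ relative to the uniform law. This holds for $i=1$. At $v_i$ the adversary proceeds in three steps.

*Step 1: many sums remain possible.* The density of that cell is now at most $2^{2+\nu_m}$. The values of density at least $1/2$ carry at least half of the conditional mass. They therefore contain a compact set $X_m$ of uniform measure at least $2^{-4-\nu_m}$.

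By Fact 3 and (12), the set $X=\sum_m\mu_mX_m\subset\mathcal U$ has volume at least $2^{-4-3n}(2/\sqrt n)^n$. This is at least a fraction $2^{-7n}$ of the unit ball.

*Step 2: choosing a sum.* Call $(I,a,w)$ *usable* if Carol retains measure at least $Z_C/2$ after setting $\mathsf C[i,I]=(a,w)$ and requiring all other points of list $i$ to be farther than $4\rho$ from $a$.

Averaged over uniform triples, the measure lost to this requirement, divided by $Z_C$, equals the conditional expected fraction of points that have another point within $4\rho$. To bound it, let $Y$ count the points within $4\rho$ of a point of smaller index, and put $\kappa=N'(4\rho)^n=2^{-10n}$. Exposing uniform points in order gives $\mathbb Ee^Y\le e^{2\kappa N'}$. Conditioned on Carol's set, Jensen's inequality then gives $\mathbb EY\le2\kappa N'+2T$. The same holds for larger indices.

Together with Fact 1 and Markov's inequality, this shows that the unusable triples have measure at most

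$$4\big(2\sqrt{T/N'}+4\kappa+4T/N'\big)\le2^{-9n}.$$

Hence there is $a\in X$ for which all but a fraction $2^{-2n}$ of the labels have a usable index. Write $a=\sum_m\mu_mu_m$ with $u_m\in X_m$, and fix $\mathsf U_m[i-1,w_{i-1}^1]=u_m$. Each $Z_m$ loses at most a factor $2$.

*Step 3: receiving the next name.* Call $w$ *forbidden* if it has no usable index, or if some cell $\mathsf U_m[i,w^1]$ has conditional density at $L^1$ distance above $1/4$ from uniform. By Fact 1, the forbidden fraction is at most $2^{-2n}+8T\sqrt{T/N}\le\eta$.

The adversary now learns $w_i$. If it is forbidden, the adversary gives up and answers by a fixed rule from then on. Otherwise it fixes a usable cell of Carol to $(a,w_i)$ and imposes the separation requirement. For each member, it then discards the values of $\mathsf U_m[i,w_i^1]$ whose density exceeds $2$. These have conditional mass at most $1/4$, so the invariant is restored.

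It remains to show that the adversary can succeed. Its answers up to $v_i$, and its $i$th forbidden set, depend only on the path and on $w_0,\dots,w_{i-1}$. Under $\mathbb P_{i-1}$, therefore, $w_i$ is forbidden with probability at most $\eta$.

Step 1 of Appendix C applies unchanged to Alice and Bob against this adversary. It shows that the laws of $(\omega,v_j)$ under $\mathbb P_j$ and $\mathbb P_{j-1}$ differ by at most $5\eta$ in total variation. For $j\ge i$, the node $v_j$ determines $v_i$. Thus, under $\mathbb P_h$:

- the adversary gives up with probability at most $h(1+5h)\eta$;
- the output equals $w_h$ with probability at most $N^{-3}+5\eta$;
- condition (V1) fails with probability at most $(h+1)/N$.

These bounds sum to less than one. Take an execution that avoids all three events, and complete the inputs of Carol and the members from their nonempty sets. Conditions (V2) and (V4) hold by construction, and (V3) holds because $\sum_m\mu_m=1$. On this valid input, the protocol follows the same path and errs. ∎

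## Appendix E: Proof of Theorems 1(b) and 2(b)

Let $q=1$ for Theorem 1 and $q=2$ for Theorem 2. We may assume $s\le\max_mS_m$. Put

$$\mathcal S=\{m:S_m\le s\},\qquad\ell=\Big(\sum_{m\in\mathcal S}L_m^q\Big)^{1/q}.$$

Suppose that $\ell>C's\varepsilon^2/\Delta$ for a sufficiently large universal $C'$.

Let $n=\lceil d/2\rceil$ and $T=\lceil4bd\sum_mS_m\rceil$. Let $h$ be the least power of $b$ that is at least $2s$, so that $h\le2bs$. Assumption 2 gives the size conditions of the chain problem and of Lemma 1, because

$$(J+1)p=O\Big(\log\big(\textstyle\sum_mS_m\big)\,\log\big(d\sum_mS_m\big)\Big).$$

Assign the roles in one of two ways.

1. If some $m\in\mathcal S$ has $L_m^q\ge\ell^q/8$, let it be Alice and the only member, with weight one. All other workers jointly play Bob and Carol. Their smoothness constants sum to at least $L_m/9\ge\ell/72$.
2. Otherwise, split $\mathcal S$ greedily into four groups, each with $\sum L_m^q\ge\ell^q/8$ and hence $\sum L_m\ge\ell/8$. Three groups play Alice, Bob and Carol. The fourth supplies the members, with $\mu_m\propto L_m$ and $\sum\mu_m^q=1$. Then $\mu_m\le8L_m/\ell$.

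Rescale the function of Lemma 1, and each of its parts, by

$$f(\theta)=\frac{\varepsilon^2}{c\ell\gamma^2}\,F\Big(\frac{c\ell\gamma}{\varepsilon}\theta\Big),$$

with $c$ small enough that each part becomes $(\ell/200)$-smooth. A group playing one role divides its function among its workers in proportion to their $L_m$. Member $m$ receives its part multiplied by $\mu_m$. Any remaining workers receive zero and are simulated by Bob.

Every local function is $L_m$-smooth, and the initial gradients do not depend on the tables. On valid inputs, the optimality gap is at most $Ch\varepsilon^2/\ell\le\Delta$, and an $\varepsilon$-stationary point of $f$ reveals $w_h$.

An optimization protocol that obeys the budgets thus gives a chain protocol. It is cheap, since each member pays at most $sd\le hn$. In the second assignment with $q=1$, this contradicts Lemma 3. In the other cases $\sum_m\mu_m^2=1$, and we treat Bob and Carol as one party. Fixing the random choices gives a cheap protocol that succeeds with probability at least $0.6$ on the distribution of Lemma 2, again a contradiction. This proves (3) and (4).

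Workers with $S_m\in(s/2,s]$ therefore contribute at most $(2C)^q$ to $\sum_m\xi_m^q$. Workers with $S_m>K$ contribute at most one in total. Summing over the $\Lambda$ intervals gives $\sum_m\xi_m^q\le C\Lambda$. Taking $s=S_m$ gives the individual bound. ∎

## Appendix F: Proof of Theorems 1(a) and 2(a)

An integer vector $z$ is sent coordinatewise in signed unary code, using at most $\|z\|_1+2d$ bits.

### 1) The deterministic method

We analyze Algorithm 1 for any positive thresholds with $\sum_m\tau_m\le\varepsilon/16$. Then $\|\nabla^k-\nabla f(\theta^k)\|\le\varepsilon/16$, so the output is $\varepsilon$-stationary.

Put $r_k=\|\theta^{k+1}-\theta^k\|$ and $r_{-1}=0$. Before termination,

$$\alpha\varepsilon/2<\alpha\|\nabla^k\|\le r_k+\beta r_{k-1}.$$

The gradient error is thus at most $(r_k+\beta r_{k-1})/(8\alpha)$. Smoothness and $\alpha L=1/4$ give

$$\alpha\big(f(\theta^{k+1})-f(\theta^k)\big)\le-\tfrac34r_k^2+\tfrac9{16}r_kr_{k-1}.$$

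Summing yields $\sum_kr_k^2\le6\alpha\Delta$. Multiplying $\alpha\varepsilon/2<r_k+\beta r_{k-1}$ by $r_k$ and summing gives $\sum_kr_k\le18\Delta/\varepsilon$. Summing the same inequality directly bounds the number of updates by $216K$.

After a transmission, worker $m$'s error is at most $\tau_m/2$. At its next transmission $\|\delta_m\|>\tau_m$, so $\|\delta_m\|$ is at most $2L_m$ times the path length traveled in between. The message and the decision to speak cost at most

$$d(\|\delta_m\|/\tau_m+7/2)\le5d\|\delta_m\|/\tau_m.$$

Including its silences, worker $m$ pays at most

$$\frac{180\,dL_m\Delta}{\varepsilon\tau_m}+2.\tag{13}$$

For $\tau_m=360\varepsilon\xi_m$, this is at most $dS_m$. The condition on the thresholds holds when $\sum_m\xi_m\le1/5760$. ∎

### 2) The randomized method

We use the recursive gradient estimator of [6], [7] with a separate refresh period for each worker. Put

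$$\eta=\frac{\varepsilon}{100L},\qquad R=\lceil10^4K\rceil,\qquad n_m=\lceil40R/S_m\rceil,\qquad a_m=L_m\eta.$$

Let $\mathcal Q_a$ be unbiased coordinatewise rounding to $(a/\sqrt d)\mathbb Z^d$. Its error is at most $a$, and sending $\mathcal Q_a(v)$ costs at most $d(\|v\|/a+3)$ bits.

Start from $g_m^0=\nabla f_m(0)$. For $0\le k<R$, the server moves a distance $\eta$ in the direction $-\sum_mg_m^k$, and stays in place if this sum is zero. For $k\ge1$ the estimates are updated as follows.

- If $n_m$ divides $k$, set
$$g_m^k=g_m^{k-n_m}+\mathcal Q_{n_ma_m}\big(\nabla f_m(\theta^k)-g_m^{k-n_m}\big).$$
- Otherwise, according to an independent public coin of bias $1/n_m$, set
$$g_m^k=g_m^{k-1}+n_m\mathcal Q_{a_m}\big(\nabla f_m(\theta^k)-\nabla f_m(\theta^{k-1})\big).$$
If the coin fails, set $g_m^k=g_m^{k-1}$.

Each message costs at most $5d$ bits. Worker $m$ sends at most $S_m/40$ messages of the first kind. By Chernoff's bound, it sends more than $S_m/10$ of the second kind with probability at most $e^{-S_m/16}$. Abort before this happens to any worker. The budgets then always hold, and the probability of aborting is at most $0.1$.

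The error $g_m^k-\nabla f_m(\theta^k)$ is a sum of martingale differences beginning at the last refresh. Refresh times are deterministic, and the differences of distinct workers are conditionally independent, so all cross terms vanish. A refresh contributes variance at most $n_m^2a_m^2$, and each later step at most $4n_ma_m^2$. The total error $e^k$ therefore satisfies

$$\mathbb E\|e^k\|^2\le5\eta^2\sum_mn_m^2L_m^2\le5\eta^2L^2\big(1+8\cdot10^5\|\xi\|\big)^2\le20\eta^2L^2$$

when $\|\xi\|$ is a sufficiently small constant. Smoothness gives

$$f(\theta^{k+1})\le f(\theta^k)-\eta\|\nabla f(\theta^k)\|+2\eta\|e^k\|+L\eta^2/2.$$

Averaging over $k$ in the method without aborts, a uniformly chosen iterate has expected gradient norm at most $0.11\varepsilon$. Output that iterate. By Markov's inequality, the total failure probability is at most $0.21<1/3$. ∎
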